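\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\risk}{\mathcal E}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Lower Bounds on Heading Drift for Visual Inertial Odometry with
Full Self-Calibration: The Cost of One Unknown Scalar}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A camera and an IMU (Inertial Measurement Unit) can be calibrated while
they are used for odometry: Huai et al.\ showed that all parameters are
weakly observable from one unknown landmark under general motion.
This leaves open how much accuracy is lost by not knowing them.
We prove that one scalar, the trace of the gyroscope's $g$-sensitivity
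matrix, puts a floor under the heading drift of every estimator.
The results concern the small-noise minimax error around an ideal IMU,
with white noise, constant parameters, no Earth rotation, and runs that
start and end at rest.
With one landmark, horizontal translation, and arbitrary rotation, the
mean square heading error after a long time $T$ is, to leading order, at
least $T(\alpha+\beta+\gamma)/(9\alpha\beta+\alpha\gamma+4\beta\gamma)$,
where $\alpha,\beta,\gamma$ are explicit signal-to-noise ratios.
Half of this bound holds for arbitrary translation.
The formula is the best possible: for every positive triple, an explicit
maneuver with a wide-angle pinhole camera comes arbitrarily close to it
with all parameters unknown.
For many landmarks with bounded track length and no loop closure, we
obtain a bound that does not depend on the gyroscope noise at all, and
whose constant is sharp at standstill.
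Conversely, if that scalar alone is known, turning through six
orientations brings the drift down to the angle random walk of the
gyroscope.
\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{isual} Inertial Odometry (VIO) tracks a moving platform
by combining images with inertial readings.
Low-cost devices are seldom well calibrated, so many VIO methods estimate
the sensor parameters together with the motion \cite{li,huai,yang}.
Huai, Lin, Zhuang, Toth, and Chen \cite{huai} gave this practice a
theoretical basis.
They showed that, under general motion, one unknown landmark makes the
camera intrinsics, extrinsics, and timing parameters weakly observable,
along with the IMU biases, scale factors, misalignments, and
$g$-sensitivity.
Their filter, started from inaccurate parameters, matched or exceeded a
well calibrated baseline in simulation.

One may hope to push this further, so that a better estimator, a richer
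motion, or a longer run makes prior calibration unnecessary.
Convergence of the parameters does not settle the matter.
A rate error of order $T^{-1/2}$ that acts for time $T$ produces a
heading error of order $T^{1/2}$, which is the order of the drift itself.
For most gyroscope errors there is a classical remedy: turn the device,
so that the error averages out in the world frame.

This paper identifies an error that does not average out, and determines
its cost.
Suppose that the gyroscope adds $\kappa$ times the specific force to its
output.
Being a multiple of the identity, this error is unaffected by the
orientation of the device.
The specific force averages to the upward vector of length $g$, so the
device appears to turn about the vertical at the steady rate $\kappa g$.
Rotation about the vertical is the one attitude error that gravity cannot
reveal.

We work with the sensor models of \cite{huai} in continuous time, with
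white noise and constant parameters.
Accuracy is measured by the small-noise minimax error around a run that
has an ideal IMU and starts and ends at rest.

First, for the single landmark of \cite{huai}, we bound the heading error
of every estimator from below, for every motion and every smooth camera
model (Theorem~\ref{thm:one}).
For horizontal translation the bound has a closed form, and half of that
closed form is valid in general.
It shows that heading accuracy is limited by the second largest of three
signal-to-noise ratios, all of which vanish without translation.

Then, we construct a maneuver and an estimator that approach the closed
form while every parameter is unknown (Theorem~\ref{thm:attain}).
The gap closes as the field of view approaches $180^\circ$ and the
acceleration becomes small relative to $g$.
Hence the formula cannot be improved.

Lastly, we treat opportunistic landmarks, each tracked for a bounded time
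and never recognized again.
Here the lower bound does not involve the gyroscope noise
(Theorem~\ref{thm:many}).
If $\kappa$ alone is known, on the other hand, a suitable rotation attains
the angle random walk of the gyroscope (Theorem~\ref{thm:known}).
The ratio of the two drift rates is therefore unbounded as the gyroscope
improves, and it does not fade with the length of the run.

Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:model} sets up the models and the risk.
Section~\ref{sec:drift} presents the results, and
Section~\ref{sec:numbers} evaluates them for sample sensors.
Section~\ref{sec:conclusion} concludes.
The proofs are in the appendices.

\section{Related Work}
\label{sec:related}
\subsection{Observability of Self-Calibration}
VIO has four unobservable directions, namely global translation and
rotation about gravity \cite{hesch}.
Li et al.\ \cite{li} estimated a complete sensor model online, including
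$g$-sensitivity.
Observability of this model was analyzed with Lie derivatives by Huai et
al.\ \cite{huai}, and with a linearized system by Yang et al.\
\cite{yang}, who also listed degenerate motions.
Constrained motion was studied further in \cite{noct}.
These works, of which \cite{huai,yang} are the closest to ours, decide
whether a parameter can be recovered.
Our bounds are quantitative, and they apply equally to motions under
which all parameters are observable.

\subsection{Accuracy Limits and Heading Drift}
Mourikis and Roumeliotis \cite{mourikis} bounded the covariance of planar
mapping without absolute orientation measurements.
Hernandez et al.\ \cite{hernandez} bounded the set of indistinguishable
VIO trajectories under drifting biases.
Information and observability measures have been used to select data
\cite{schneider} and to plan trajectories \cite{hausman} for
self-calibration.
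Our results limit what such planning can achieve for heading.

In inertial navigation, $g$-sensitivity is a recognized source of error
\cite{bancroft}.
Canceling sensor errors by rotation, known as carouseling or maytagging,
is standard \cite{renkoski,prikhodko}, and our upper bounds use that idea.
The lower bounds use the van Trees inequality \cite{gill} and the
classical kinematics of a rotating frame.
We are not aware of an earlier lower bound on the drift of
self-calibrating VIO that covers all motions and estimators, or of a
matching construction.

\section{Measurement Models and Heading Risk}
\label{sec:model}
\subsection{Notation and Coordinate Frames}
The world frame is inertial, with basis $e_1,e_2,e_3$ and $e_3$ pointing
up.
The gravity magnitude $g$ is known.
The IMU has orientation $R(t)$ and position $p(t)$, both smooth on
$[-1,T+1]$, and data are recorded on $[0,T]$.
We write
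\begin{equation}
v=\dot p,\quad a=\ddot p,\quad f=a+ge_3,\quad \dot R=R\omega^\times,
\end{equation}
where $\omega^\times$ is the cross product matrix.
For a landmark $\ell$, let $r=\ell-p$, so that $q=R\tran r$ is its
position in the body frame.
The rotation by an angle $\psi$ about $e_3$ is $Z(\psi)$.
The average over $[0,T]$ is $\av{\cdot}$, and
$V^2=\av{|v|^2}$, $A^2=\av{|a|^2}$.

\subsection{IMU Measurements}
Solving the IMU model of \cite{huai} for the noise-free readings gives
\begin{equation}
\label{eq:imu}
\begin{split}
a_m&=M_a^{-1}R\tran f+b_a,\\
\omega_m&=M_g^{-1}\omega+T_sM_a^{-1}R\tran f+b_g.
\end{split}
\end{equation}
Here $M_a$ and $M_g$ describe scale and misalignment, $T_s$ is the
$g$-sensitivity, and $b_a,b_g$ are biases.
The scalar of interest is
\begin{equation}
\kappa=\tfrac13\tr(M_gT_sM_a^{-1}).
\end{equation}
The readings are corrupted by independent white Gaussian noises of
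spectral densities $\sigma_a^2I$ and $\sigma_g^2I$.

\subsection{Camera Measurements}
The noise-free pixel track of a landmark satisfies
\begin{equation}
\label{eq:cam}
y(t)=h(q(t^*)),\qquad t^*=t+t_d+t_r\varrho(y(t)).
\end{equation}
The smooth map $h$ contains the extrinsics and the lens, and depends
smoothly on their parameters.
The time offset $t_d$ and the readout time $t_r$ obey $|t_d|+|t_r|<1$.
The affine function $\varrho$ is the normalized row, which lies in
$[-\frac12,\frac12]$ on the image.
The track is observed on a given finite union of closed intervals, in
independent white Gaussian noise of density $\sigma_c^2I$.
For instance, noise of one pixel at 20~Hz corresponds to
$\sigma_c^2=0.05\ \mathrm{px^2\,s}$.

We assume that the solution of \eqref{eq:cam} is nondegenerate, meaning
that the inverse in
\begin{equation}
\label{eq:J}
J(t)=\bigl(I-t_r\,Dh\,\dot q\,\nabla\varrho\tran\bigr)^{-1}Dh\,R\tran
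\end{equation}
exists, with the right side evaluated at the exposure time $t^*$.
By the implicit function theorem, a change $R\tran\delta r$ of $q$ then
changes $y(t)$ by $J(t)\delta r(t^*)$ to first order.
Nearby motions are assigned the nearby solution of \eqref{eq:cam}.

\subsection{Heading Risk}
A \emph{run} consists of a motion, finitely many landmarks, and the vector
$\theta$ of all constant sensor parameters.
A \emph{reference run} is one with
\begin{equation}
M_g=M_a=I,\quad T_s=0,\quad v(0)=v(T)=0.
\end{equation}
Its biases and camera are arbitrary.
For a nearby run, marked by primes, the final heading is
$\psi=e_3\cdot\mathrm{Log}\bigl(R'(T)R(T)\tran\bigr)$, where
$\mathrm{Log}$ returns the rotation vector.

Fix $K>0$, and multiply all three noise levels by $\varepsilon$.
Let $U_\varepsilon$ consist of the runs that have the initial pose of the
reference run, satisfy $|\theta'-\theta|\le K\varepsilon$ in the Euclidean
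norm, and have motion (in the $C^2$ norm) and landmarks within
$\varepsilon^{2/3}$ of the reference.
Fixing the initial pose removes the four unobservable directions.
The number $K$ plays the role of the initial parameter uncertainty of a
filter.
The allowed change of motion is infinitely larger than the noise, so the
motion has to be learned from the data.
The \emph{heading risk} is
\begin{equation}
\label{eq:risk}
\risk=\lim_{\varepsilon\to0}\varepsilon^{-2}\inf_{\hat\psi}\,
\sup_{U_\varepsilon}\mathbb E(\hat\psi-\psi)^2 .
\end{equation}
The infimum is over all estimators, which may use all the data and may
know the reference run.
Lower bounds on $\risk$ refer to the lower limit in \eqref{eq:risk}, and
upper bounds to the upper limit.

\section{Drift Analysis}
\label{sec:drift}
\subsection{Drift Analysis Fundamentals}
Both lower bounds compare the reference run with copies that turn slowly
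about the vertical.
Put $c_K=12\pi^2/(gK)^2$.

\begin{lemma}
\label{lem:trees}
Consider a smooth family of runs indexed by $\Omega$ near $0$, equal to
the reference run at $\Omega=0$.
Suppose that they share their initial pose, that
$R_\Omega(T)=Z(\Omega T)R(T)$, and that
$|\theta_\Omega-\theta|\le2\sqrt3\,|\Omega|/g$.
Let $Y_\Omega(t)$ stack the noise-free measurements available at time $t$,
each divided by its $\sigma$, and let
$\mathcal I(\Omega)=\av{|\partial_\Omega Y_\Omega|^2}$.
Then
\begin{equation}
\label{eq:trees}
\risk\ge\frac{T}{\mathcal I(0)+c_K/T}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:one}.
The prior knowledge of the parameters enters only through $c_K/T$, which
vanishes for long runs.

\subsection{Heading Drift with One Landmark}
For a single landmark, let $s(t)=J(t)\,(v\times r)(t^*)$ while it is
observed, and $s(t)=0$ otherwise.
If the camera has a sensitivity of $L$ pixels per radian, $|s|$ is at most
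$L$ times the speed.
Define
\begin{equation}
\label{eq:abc}
\begin{gathered}
\alpha=\frac{A^2}{(g^2+A^2)\sigma_g^2},\qquad
\beta=\frac{\av{|v\times e_3|^2}}{\sigma_a^2},\\
\gamma=\frac{\av{|s|^2}}{g^2\sigma_c^2}
      +\frac{\av{|v\times a|^2}}{g^2\sigma_a^2},\\
\chi=\frac{\av{(v\times e_3)\cdot(v\times a)}}{g\sigma_a^2},
\end{gathered}
\end{equation}
and, with $\Phi(0,0,0)=0$,
\begin{equation}
\Phi(\alpha,\beta,\gamma)=
\frac{9\alpha\beta+\alpha\gamma+4\beta\gamma}{\alpha+\beta+\gamma}.
\end{equation}

\begin{theorem}
\label{thm:one}
Every reference run with one landmark satisfies $\risk\ge T/(Q+c_K/T)$,
where $Q$ is the minimum over $-2\le\mu\le1$ of
\begin{equation}
\label{eq:Q}
\alpha(\mu-1)^2+\beta(\mu+2)^2+\gamma\mu^2+2\chi\mu(\mu+2).
\end{equation}
If the translation is horizontal, then $Q=\Phi(\alpha,\beta,\gamma)$,
whatever the rotation.
For every motion, $Q\le2\Phi(\alpha,\beta,\gamma)$.
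The bound remains valid if $T_s$ is known to be a multiple of $I$ and all
other parameters are known exactly.
\end{theorem}

The proof, in Appendix~\ref{app:one}, has a simple interpretation.
A slow turn about the vertical can be hidden from any one sensor by adding
a tilt $\mu v/g$ per unit turn rate.
The gyroscope, helped by $\kappa$, requires $\mu=1$.
The accelerometer requires $\mu=-2$ to cancel the Coriolis force, and the
camera requires $\mu=0$.
Only the disagreement among the sensors is informative, and the
coefficients $9$, $1$, and $4$ are the squared distances between these
three values.

Two choices of $\mu$ deserve mention.
Taking $\mu=0$ gives $Q\le\alpha+4\beta$ for any camera, however precise.
In this bound the gyroscope precision $1/\sigma_g^2$ is discounted by the
factor $A^2/(g^2+A^2)$, about one percent at $A=1\ \mathrm{m/s^2}$.
Taking $\mu=1$ gives $Q\le9\beta+\gamma+6\chi$ for any gyroscope, however
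precise.

\subsection{A Maneuver That Approaches the Bound}
\label{subsec:maneuver}
Take as the reference camera a pinhole of focal length $F$ at the IMU
origin, with $t_d=t_r=0$.
The estimator still has to cope with errors in all parameters, including
extrinsics, distortion, $t_d$, and $t_r$.

Choose $V_0,A_0>0$ and put $\nu=A_0/V_0$ and $X=\sqrt2V_0/\nu$.
The optical axis points along $e_2$, and the platform is shaken sideways
as $p=X\sin(\nu t)e_1$.
The run has four stages, with equally many periods of shaking.
Between stages the platform stops and rolls by $90^\circ$ about the
optical axis.
Starts, stops, and rolls are smooth and fixed, and $T$ grows with the
number of periods.
The landmark is at $d(\cos\vartheta\,e_2+\sin\vartheta\,e_3)$, with $d>0$
and $0<|\vartheta|<\pi/2$, and the field of view is assumed to contain it.
Put
\begin{equation}
\begin{gathered}
\zeta=\frac{g\sin\vartheta}{d\nu^2},\qquad
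\alpha_0=\frac{A_0^2}{(g^2+A_0^2)\sigma_g^2},\\
\beta_0=\frac{V_0^2}{\sigma_a^2},\qquad
\gamma_0=\frac{F^2V_0^2}{g^2\sigma_c^2\cos^4\vartheta}.
\end{gathered}
\end{equation}

\begin{theorem}
\label{thm:attain}
Along this maneuver, as $T\to\infty$, we have $\alpha\to\alpha_0$,
$\beta\to\beta_0$, and $\gamma\to\gamma_0(1+\zeta^2A_0^2/(2g^2))$.
If $\zeta\ne1/3$, then with all parameters unknown
\begin{equation}
\label{eq:upper}
\risk\le\frac{T}{(3\zeta-1)^2}
\left[\frac{(\zeta-1)^2}{\alpha_0}
+\frac{\zeta^2}{\beta_0\sin^2\vartheta}+\frac1{\gamma_0}\right]+O(1).
\end{equation}
\end{theorem}

Tuning the landmark distance to the shaking frequency recovers $\Phi$.

\begin{corollary}
\label{cor:sharp}
Let $\bar\alpha,\bar\beta,\bar\gamma,\delta>0$.
There are noise levels, a sufficiently wide pinhole camera, and reference
runs with one landmark, horizontal translation, and $T\to\infty$, along
which $(\alpha,\beta,\gamma)\to(\bar\alpha,\bar\beta,\bar\gamma)$ and
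\begin{equation}
\frac1{\bar\Phi}\le\liminf\frac{\risk}{T}\le\limsup\frac{\risk}{T}
\le\frac{1+\delta}{\bar\Phi},
\end{equation}
where $\bar\Phi=\Phi(\bar\alpha,\bar\beta,\bar\gamma)$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:attain}.
The lower bound needs only $\kappa$ to be unknown, and the upper bound
allows everything to be unknown.
On these runs, therefore, all other parameters together cost at most the
factor $1+\delta$.

\subsection{Heading Drift with Opportunistic Landmarks}
Now let landmark $i$ be observed during one interval $I_i$ of length at
most $\tau$, and let $N=\sum_i|I_i|/T$ be the mean number of landmarks in
view.
Let $L$ bound $\|J_i(t)\|\,|r_i(t')|$ for all $i$, all $t\in I_i$, and all
$t'$ within $|t_r|/2$ of $I_i+t_d$.
Thus $L$ is the sensitivity in pixels per radian, with allowance for the
change of range along a track.
Put $\bar a=\max|a|/g$.

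\begin{theorem}
\label{thm:many}
Every such reference run satisfies $\risk\ge T/(Q_s+c_K/T)$, where
\begin{equation}
\label{eq:Qs}
Q_s=(1+\bar a)^2\frac{NL^2(\tau+\sqrt3|t_r|)^2}{12\sigma_c^2}
+(2+\bar a)^2\frac{V^2}{\sigma_a^2}.
\end{equation}
The risk of the final position, defined as in \eqref{eq:risk}, is at least
this bound times $|e_3\times(p(T)-\av p)|^2$.
Both bounds remain valid if $T_s$ is known to be a multiple of $I$ and all
other parameters are known exactly.
\end{theorem}

The gyroscope noise is absent from \eqref{eq:Qs}.
The quantity $NL^2\tau^2/(12\sigma_c^2)$ is the rate at which the camera
alone learns a steady turn by fitting a slope to each track.
Its constant is optimal, as the next example shows on letting
$T\to\infty$, $\delta\to0$, $\sigma_g\to0$, and then $N\to\infty$.

\begin{proposition}
\label{prop:still}
Let $N\ge2$ be an integer, $0<\delta<1$, and $T$ a multiple of $\tau$.
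There is a reference run at standstill, with $t_r=0$ and the given
$N,L,\tau$, for which
\begin{equation}
\label{eq:still}
\frac{\risk}{T}\le\frac{12\sigma_c^2}{L^2\tau^2}\cdot
\frac{(N-1)^{-1}+\delta^2}{(1-\delta)^2}+\frac{\sigma_g^2}{5}.
\end{equation}
\end{proposition}

The two statements are proved in Appendix~\ref{app:many}.

\subsection{Heading Drift When the Trace Is Known}
Let $\risk_\kappa$ be the risk \eqref{eq:risk} with $U_\varepsilon$
restricted to the runs that have $\kappa=0$.

\begin{theorem}
\label{thm:known}
Consider reference runs with any translation whose speed and acceleration
are bounded independently of $T$.
Let the six directions of the body axes point upward for equal times, with
fixed smooth turns in between.
Then $\risk_\kappa\le\sigma_g^2T+O(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:known}.
On such runs, with $Q$ or $Q_s$ bounded away from zero, not knowing
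$\kappa$ multiplies the long-run heading risk by at least
$1/(\sigma_g^2Q)$ for one landmark, and by at least $1/(\sigma_g^2Q_s)$
for opportunistic landmarks.
Both factors tend to infinity as $\sigma_g\to0$.

\subsection{Discussions on Extensions}
The lower bounds survive when random walks, independent of the run, are
added to the biases.
The biases are additive in \eqref{eq:imu}, so an estimator could simulate
such walks itself.
The lower bounds also hold for diagonal or triangular $g$-sensitivity
models, such as those in \cite{yang}, because these contain the multiples
of $I$.

The upper bounds are narrower.
They assume constant biases and use estimators linearized at the reference
run.
We do not claim that a particular filter attains them.
For translation that is not horizontal, we do not know whether
\eqref{eq:Q} is optimal.
Finally, a magnetometer, a gyroscope that senses the rotation of the
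Earth, or a loop closure supplies heading information that our models
exclude.

\section{Numerical Examples}
\label{sec:numbers}
Table~\ref{tab:numbers} evaluates the leading terms of the bounds as drift
coefficients $\sqrt{\risk/T}$.
These are values of the formulas, not simulation results.
Throughout, $g=9.81\ \mathrm{m/s^2}$, $V=1\ \mathrm{m/s}$,
$L=350$ pixels per radian, and $\sigma_c^2=0.05\ \mathrm{px^2\,s}$.

The first example has one landmark with $\av{|s|^2}\le L^2V^2$, and
translation along a horizontal line with $A=1\ \mathrm{m/s^2}$.
It uses the white noise levels simulated in \cite{huai},
$\sigma_g=1.2\cdot10^{-3}$ and $\sigma_a=8\cdot10^{-3}$ in SI units.
Then $\alpha\approx7.1\cdot10^3$, $\beta\approx1.56\cdot10^4$, and
$\gamma\le2.55\cdot10^4$, so $\Phi\le5.8\cdot10^4$.
Not knowing $\kappa$ costs a factor of about 12 or more in variance.
Even an arbitrarily good gyroscope with unknown $\kappa$ drifts at least
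twice as fast as the consumer gyroscope does with known $\kappa$.

The second example has $N=100$, $\tau=0.5$~s, $t_r=0$, $\bar a=0.2$, and a
better IMU with $\sigma_g=10^{-4}$ and $\sigma_a=2\cdot10^{-3}$.
Then $Q_s\approx8.6\cdot10^6$, and the factor exceeds 11.
With a noisy gyroscope and many long tracks, as in the wavy circle
simulation of \cite{huai}, $Q_s$ is much larger than $1/\sigma_g^2$ and
our results imply no penalty.
This agrees with the good accuracy reported there.

\begin{table}[!htb]
\centering
\caption{Heading drift coefficients in $10^{-3}\,\mathrm{rad}/\sqrt{\mathrm s}$.}
\label{tab:numbers}
\begin{tabular}{lcc}
\toprule
 & Example 1 & Example 2\\
\midrule
$\kappa$ known, six orientations & $\le1.2$ & $\le0.10$\\
$\kappa$ unknown & $\ge4.1$ & $\ge0.34$\\
$\kappa$ unknown, any $\sigma_g>0$ & $\ge2.4$ & $\ge0.34$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}
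\label{sec:conclusion}
Observability of all sensor parameters does not imply that
self-calibration eventually performs like prior calibration.
In the small-noise model studied here, the unknown trace of the
$g$-sensitivity sets a floor on heading drift that no improvement of the
gyroscope removes.
For one landmark and horizontal translation we found the best possible
floor in terms of $\alpha$, $\beta$, and $\gamma$.
When the gyroscope is good relative to the feature tracks, this one number
is worth calibrating offline.

Natural next steps are the exact drift rate under bias random walks, and
the optimal bound for translation in three dimensions.

\appendices
\section{Lower Bound for One Landmark}
\label{app:one}
\begin{proof}[Proof of Lemma~\ref{lem:trees}]
We use the van Trees inequality \cite{gill}.
Let a regular model have a scalar parameter and Fisher information
$\mathcal F$, and let $\lambda$ be an absolutely continuous prior density
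on an interval, vanishing at its ends.
Then every estimator has Bayes mean square error at least
$(\int\mathcal F\lambda+\int\lambda'^2/\lambda)^{-1}$.

For the smooth signal $Y_\Omega$ in white noise of level $\varepsilon$, we
have $\mathcal F=T\mathcal I(\Omega)/\varepsilon^2$.
Take $\Omega_0=gK\varepsilon/(2\sqrt3)$ and
$\lambda(\Omega)=\Omega_0^{-1}\cos^2(\pi\Omega/(2\Omega_0))$ on
$[-\Omega_0,\Omega_0]$.
Then $\int\lambda'^2/\lambda=\pi^2/\Omega_0^2=c_K/\varepsilon^2$.
The motions and landmarks of these runs are within $O(\varepsilon)$ of the
reference.
So for small $\varepsilon$ the runs lie in $U_\varepsilon$ and have
$\psi=\Omega T$.
Hence
\[
\sup_{U_\varepsilon}\mathbb E(\hat\psi-\psi)^2\ge
\frac{\varepsilon^2T^2}{T\max_{|\Omega|\le\Omega_0}\mathcal I(\Omega)+c_K}.
\]
Continuity of $\mathcal I$ gives \eqref{eq:trees}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Fix $\mu\in[-2,1]$ and let $k=(g^2+\mu A^2)/(g^2+A^2)$, so that $|k|\le2$.
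With $Z=Z(\Omega t)$ and $E=\exp(\Omega\mu v^\times/g)$, define
\begin{equation}
R_\Omega=ZER,\quad p_\Omega=\ell-Zr,\quad T_s=-\frac{k\Omega}{g}I,
\end{equation}
and keep the landmark and the other parameters.
Since $v(0)=v(T)=0$, this family meets the hypotheses of
Lemma~\ref{lem:trees}.
Differentiating in time, and using $Z\tran e_3=e_3$, gives
\begin{align*}
\omega_\Omega&=\omega+R\tran\bigl(\Omega E\tran e_3+(E\tran\dot E)^\vee\bigr),\\
R_\Omega\tran f_\Omega&=R\tran E\tran\bigl(f+2\Omega e_3\times v
 -\Omega^2e_3\times(e_3\times r)\bigr),\\
q_\Omega&=R\tran E\tran r,
\end{align*}
where $\vee$ inverts $\omega\mapsto\omega^\times$.
By \eqref{eq:imu} and \eqref{eq:J}, at $\Omega=0$,
\begin{align*}
R\,\partial_\Omega\omega_m&=(1-k)e_3+(\mu-k)a/g,\\
R\,\partial_\Omega a_m&=-(\mu+2)\,v\times e_3-\mu\,v\times a/g,\\
\partial_\Omega y&=-\mu s/g.
\end{align*}
As $\av a=0$, the first line has mean square
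\[
(1-k)^2+(\mu-k)^2\frac{A^2}{g^2}=(\mu-1)^2\frac{A^2}{g^2+A^2}.
\]
Dividing the three mean squares by their noise densities and adding shows
that $\mathcal I(0)$ equals \eqref{eq:Q}.
Lemma~\ref{lem:trees} gives the bound, and the family changes no parameter
other than a scalar $T_s$.

The sum of the first three terms of \eqref{eq:Q} is minimized at the mean
of $1,-2,0$ with weights $\alpha,\beta,\gamma$.
This mean lies in $[-2,1]$, and the minimum is $\Phi$.
For horizontal translation, $v\times e_3$ is horizontal and $v\times a$ is
vertical, so $\chi=0$ and $Q=\Phi$.
In general $\chi^2\le\beta\gamma$ by the Cauchy--Schwarz inequality.
The last term of \eqref{eq:Q} is then at most
$\beta(\mu+2)^2+\gamma\mu^2$, and $Q\le2\Phi$.
\end{proof}

This description as a minimum also shows that $\Phi$ is nondecreasing in
each argument.
It is homogeneous of degree one.

\section{Linear Estimators of Heading}
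\label{app:linear}
For a run in $U_\varepsilon$, write $R'=\exp(\phi^\times)R$,
$\eta=p'-p-(\ell'-\ell)$, and $\delta\theta=\theta'-\theta$.
Then $\phi(0)=0$ and $\psi=\phi_3(T)$.
Subtract the reference readings from the measured ones, and rotate the
inertial differences by $R$.
The resulting residuals have means
\begin{equation}
\label{eq:lin}
\begin{split}
z_g&=\dot\phi+R(-\delta M_g\,\omega+\delta T_sR\tran f+\delta b_g),\\
z_a&=\ddot\eta-\phi\times f+R(-\delta M_aR\tran f+\delta b_a),\\
z_c&=-J(\eta+\phi\times r)+\partial_\theta h\,\delta\theta
      -Jv\,(\delta t_d+\varrho\,\delta t_r).
\end{split}
\end{equation}
The last line is written for a reference with $t_d=t_r=0$, the only case
in which we use it.
For fixed $T$, Taylor's theorem shows that the omitted terms are
$O(\varepsilon^{4/3})$, uniformly over $U_\varepsilon$.

Consider the estimator
$\hat\psi=\int_0^T(w_g\cdot z_g+w_a\cdot z_a+w_c\cdot z_c)\,dt$, applied
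to the noisy residuals with bounded deterministic weights.
Suppose that substituting \eqref{eq:lin} gives
$\phi_3(T)+H\cdot\delta\theta$ for some vector $H$.
The bias is then at most $K|H|\varepsilon+O(\varepsilon^{4/3})$, so
\begin{multline}
\label{eq:linrisk}
\risk\le K^2|H|^2\\
+\int_0^T\bigl(\sigma_g^2|w_g|^2+\sigma_a^2|w_a|^2+\sigma_c^2|w_c|^2\bigr)dt.
\end{multline}
The next lemma produces such weights.

\begin{lemma}
\label{lem:dual}
Let $m(t)\in\mathbb R^3$ be smooth and vanish near $0$ and $T$.
Put
\begin{gather*}
P=ge_3\times m+v\times\dot m+r\times\ddot m,\\
w_g=e_3-P,\qquad w_a=\dot m,
\end{gather*}
and suppose that $J\tran w_c=\dddot m$.
Then the terms of $\hat\psi$ that contain $\phi$ or $\eta$ sum to
$\phi_3(T)$.
\end{lemma}

\begin{proof}
Since $\dot r=-v$, we have $\dot P=f\times\dot m+r\times\dddot m$.
The terms in $\eta$ are $\int(\dot m\cdot\ddot\eta-\dddot m\cdot\eta)$,
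which vanishes after two integrations by parts.
The terms in $\phi$ are
$\int\bigl((e_3-P)\cdot\dot\phi-\dot P\cdot\phi\bigr)=\phi_3(T)$.
\end{proof}

\section{Analysis of the Maneuver}
\label{app:attain}
\begin{proof}[Proof of Theorem~\ref{thm:attain}]
Write $p=x(t)e_1$, and let
\[
u=\cos\vartheta\,e_2+\sin\vartheta\,e_3,\qquad
n=\cos\vartheta\,e_3-\sin\vartheta\,e_2 .
\]
Then $r=du-xe_1$, and
\[
e_1\times u=n,\quad u\times n=e_1,\quad e_1\times n=-u,\quad
e_3\times n=\sin\vartheta\,e_1 .
\]
In this proof $\av{\cdot}_0$ is the average over one period of steady
shaking.
There $\ddot x=-\nu^2x$ and $\dot x^2+\nu^2x^2=2V_0^2$, and
\begin{gather*}
\av{\dot x^2}_0=-\av{x\ddot x}_0=V_0^2,\\
\av{x^2}_0=V_0^4/A_0^2,\qquad \av{x^2\dot x^2}_0=V_0^2X^2/4 .
\end{gather*}

\emph{Signal-to-noise ratios.}
After the reference roll is undone in the image, which preserves the noise
distribution, the pixel is $F(r_1,r_3)/r_2$ up to a fixed isometry.
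With $L_0=F/\cos^2\vartheta$, differentiation gives
\begin{equation}
\label{eq:Jn}
J\tran\begin{bmatrix}0\\1\end{bmatrix}=\frac{L_0}{d}\,n,\qquad
Jn=\frac{L_0}{d}\begin{bmatrix}-x\sin\vartheta/d\\1\end{bmatrix}.
\end{equation}
We have $v\times r=d\dot x\,n$, $v\times a=0$, and
$X\sin\vartheta/d=\sqrt2\,\zeta A_0/g$.
Hence $\av{|s|^2}_0=L_0^2V_0^2(1+\zeta^2A_0^2/(2g^2))$.
The transitions have fixed total duration, so the stated limits of
$\alpha,\beta,\gamma$ follow.

\emph{Weights.}
Define
\begin{equation}
(B_g,B_a,B_c)=\frac{(\zeta-1,\,-\zeta,\,1)}{3\zeta-1}.
\end{equation}
These numbers satisfy $B_g+B_a+B_c=0$ and $B_g=1+2B_a$.
Let $C=B_a/(V_0^2\sin\vartheta)$ and
\[
m(t)=Cx(t)\,n+m_1(t)\,e_1 .
\]
Each stage begins and ends with a pause of fixed length at $x=0$.
In the first pause, $m_1$ rises smoothly from zero to
$2CV_0^2\cos\vartheta/g$.
It stays constant while the platform translates, and returns to zero in
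the second pause.
It vanishes during the rolls and near $0$ and $T$.

Now $n\perp r$ always, and $e_1\perp r$ during the pauses, so
$\dddot m\perp r$ throughout.
The matrix $J$ has rank two and kernel spanned by $r$.
Thus $J\tran w_c=\dddot m$ has a unique solution, and
Lemma~\ref{lem:dual} applies.
During steady shaking,
\begin{align*}
P&=C(g\sin\vartheta-d\nu^2)x\,e_1+gm_1e_2-C(\dot x^2+\nu^2x^2)u\\
 &=\frac{g(B_a+B_c)}{V_0^2}\,x\,e_1-2B_ae_3,
\end{align*}
where we used $Cd\nu^2=gB_a/(\zeta V_0^2)=-gB_c/V_0^2$.
Together with \eqref{eq:Jn}, this gives
\begin{equation}
\label{eq:weights}
\begin{gathered}
w_g=B_g\Bigl(e_3+\frac{gx}{V_0^2}e_1\Bigr),\qquad
w_a=\frac{B_a\dot x}{V_0^2\sin\vartheta}\,n,\\
w_c=\frac{gB_c\dot x}{V_0^2L_0}\begin{bmatrix}0\\1\end{bmatrix}.
\end{gathered}
\end{equation}
The period average of the integrand in \eqref{eq:linrisk} is therefore
\begin{equation}
\label{eq:rate}
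\frac{B_g^2}{\alpha_0}+\frac{B_a^2}{\beta_0\sin^2\vartheta}
+\frac{B_c^2}{\gamma_0},
\end{equation}
which is the coefficient of $T$ in \eqref{eq:upper}.
The transitions add $O(1)$.

\emph{Parameter errors.}
It remains to show that $H=O(1)$.
The transitions contribute $O(1)$, and we claim that the steady parts
contribute exactly zero.
In stage $j=0,1,2,3$ the orientation is the constant $R_j=S^jR_0$, where
$S$ is the quarter turn about $e_2$.

The terms of \eqref{eq:lin} in $\delta M_a$, $\delta b_a$, and
$\partial_\theta h$, multiplied by their weights, have the form $\dot x$
times a function of $x$.
They integrate to zero over each period.
The timing terms vanish because $w_c\cdot Jv=\dddot m\cdot v=0$.
The term in $\delta M_g$ vanishes because $\omega=0$.
The term in $\delta b_g$ has period average
$B_g\,e_3\cdot S^jR_0\delta b_g$, whose sum over $j$ is zero.
Finally, with $G_j=R_j\delta T_sR_j\tran$, the $g$-sensitivity term has
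period average
\[
\av{w_g\cdot G_jf}_0=gB_g\,(e_3\tran G_je_3-e_1\tran G_je_1).
\]
Since $S$ exchanges $e_1$ and $e_3$ up to sign, this quantity changes sign
from each stage to the next, and its sum is zero too.
Now \eqref{eq:linrisk} gives \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Choose $|\vartheta|$ close to $\pi/2$ such that
$b=\bar\beta\sin^2\vartheta$ satisfies $2b\ne\bar\alpha$, and set
\[
\zeta=\frac{b(3\bar\alpha+2\bar\gamma)}{\bar\gamma(2b-\bar\alpha)}.
\]
With $D=9\bar\alpha b+\bar\alpha\bar\gamma+4b\bar\gamma>0$, we have
$3\zeta-1=D/(\bar\gamma(2b-\bar\alpha))$, so $\zeta\notin\{0,1/3\}$.
Moreover
\begin{gather*}
B_g=\frac{\bar\alpha(3b+\bar\gamma)}{D},\qquad
B_a=-\frac{b(3\bar\alpha+2\bar\gamma)}{D},\\
B_c=\frac{\bar\gamma(2b-\bar\alpha)}{D}.
\end{gather*}
Expanding the squares gives
\[
\frac{B_g^2}{\bar\alpha}+\frac{B_a^2}{b}+\frac{B_c^2}{\bar\gamma}
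=\frac{\bar\alpha+b+\bar\gamma}{D}
=\frac{1}{\Phi(\bar\alpha,b,\bar\gamma)} .
\]
Fix $V_0$ and $F$, and choose $A_0$ so small that
$c=1+\zeta^2A_0^2/(2g^2)$ is close to one.
Choose $d$ and the sign of $\vartheta$ to realize $\zeta$.
Choose the noise levels so that
$(\alpha_0,\beta_0,\gamma_0)=(\bar\alpha,\bar\beta,\bar\gamma/c)$.
Then $(\alpha,\beta,\gamma)$ has the required limit.
By monotonicity and homogeneity of $\Phi$, the rate \eqref{eq:rate} is at
most
\[
\frac{c}{\Phi(\bar\alpha,b,\bar\gamma)}\le
\frac{c}{\bar\Phi\sin^2\vartheta},
\]
and the choices can be made so that $c/\sin^2\vartheta\le1+\delta$.
The lower bound is Theorem~\ref{thm:one}.
\end{proof}

\section{Bounds for Opportunistic Landmarks}
\label{app:many}
\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $t_i$ be the midpoint of $I_i+t_d$.
With $E=\exp(\Omega v^\times/g)$ and $G=Z(\Omega t)E$, define
\begin{gather*}
R_\Omega=GR,\qquad p_\Omega(t)=p(0)+\int_0^tZ(\Omega t')v(t')\,dt',\\
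\ell_{i,\Omega}=p_\Omega(t_i)+G(t_i)r_i(t_i),\qquad
T_s=-\frac{\Omega}{g}I .
\end{gather*}
This family meets the hypotheses of Lemma~\ref{lem:trees}.
Put $\varpi=(G\tran\dot G)^\vee$.
Then $\varpi=\Omega f/g+O(\Omega^2)$ and
$\omega_\Omega=\omega+R\tran\varpi$.
The change of $T_s$ cancels the first order term, so
$\partial_\Omega\omega_m=0$ at $\Omega=0$.

For the accelerometer,
$R_\Omega\tran f_\Omega=R\tran E\tran(f+\Omega e_3\times v)$.
At $\Omega=0$ this gives
\[
R\,\partial_\Omega a_m=-v\times(2e_3+a/g),
\]
whose mean square is at most $(2+\bar a)^2V^2$.

For the camera, $q_{i,\Omega}=R\tran\tilde r_i$ with
$\tilde r_i=G\tran(\ell_{i,\Omega}-p_\Omega)$.
Because $E\tran v=v$,
\[
\frac{d\tilde r_i}{dt}=-\varpi\times\tilde r_i-v,\qquad
\tilde r_i(t_i)=r_i(t_i).
\]
Differentiating at $\Omega=0$ and using \eqref{eq:J}, we get
\[
\partial_\Omega y_i(t)=-\frac1g\,J_i(t)\int_{t_i}^{t^*}f\times r_i\,dt'.
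\]
Its norm is at most $(1+\bar a)L|t^*-t_i|$.
By the triangle inequality in $L^2$, the root mean square of $t^*-t_i$
over $I_i$ is at most $\tau/\sqrt{12}+|t_r|/2$.
Summing over $i$ gives $\mathcal I(0)\le Q_s$, and Lemma~\ref{lem:trees}
proves the heading bound.

Let $\Delta=e_3\times(p(T)-\av p)$, and assume $\Delta\ne0$.
Integration by parts gives $p_\Omega(T)=p(T)+\Omega T\Delta+O(\Omega^2)$.
A position estimator $\hat p$ thus yields the heading estimator
$\Delta\cdot(\hat p-p(T))/|\Delta|^2$.
On the runs used in Lemma~\ref{lem:trees}, its error is at most
$|\hat p-p_\Omega(T)|/|\Delta|+O(\varepsilon^2)$.
The position bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:still}]
Let a pinhole camera of focal length $L$, with $t_d=t_r=0$, rest at the
IMU origin and look along $e_2$.
Divide $[0,T]$ into blocks of length $\tau$.
In each block it observes $N$ new landmarks on its optical axis, one at
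distance $\delta$ and the others at distance $1$.
(The model has no occlusion.)
Then $\|J_i\||r_i|=L$.

By \eqref{eq:lin}, the horizontal residual of a landmark at distance $d$
is $L(\phi_3-(p'-p)_1/d)$ plus a constant.
Let $\bar z$ be the mean residual of the far landmarks, and $z$ that of
the near one.
The combination $(\bar z-\delta z)/((1-\delta)L)$ equals $\phi_3$ plus a
constant, in white noise of density
\[
\sigma^2=\frac{\sigma_c^2}{L^2}\cdot
\frac{(N-1)^{-1}+\delta^2}{(1-\delta)^2}.
\]
Measure $t$ from the start of the block, and put
$W(t)=6t(\tau-t)/\tau^2$.
Weight this combination by $-\dot W$, and the vertical component of $z_g$
by $1-W$.
Both weights have integral zero, so all constants cancel, and with them
all parameter errors.
The block contributes
\[
\int_0^\tau\bigl(-\dot W\phi_3+(1-W)\dot\phi_3\bigr)dt
=\phi_3(\tau)-\phi_3(0),
\]
with variance $12\sigma^2/\tau+\sigma_g^2\tau/5$.
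Summing over the $T/\tau$ blocks and using \eqref{eq:linrisk} with $H=0$
gives \eqref{eq:still}.
\end{proof}

\section{Upper Bound with Known Trace}
\label{app:known}
\begin{proof}[Proof of Theorem~\ref{thm:known}]
Take $w_g=e_3$ and $w_a=w_c=0$.
The noise variance is $\varepsilon^2\sigma_g^2T$, and the terms in $\phi$
sum to $\phi_3(T)$.
Let the $j$th of the six orientations be $R_j$, held for time $T_0$, and
put $u_j=R_j\tran e_3$.
Let $\Delta v_j$ be the change of velocity during that time.
By \eqref{eq:lin}, the parameter errors contribute
\[
T_0\,u_j\cdot\delta b_g+gT_0\,u_j\tran\delta T_su_j
+u_j\tran\delta T_sR_j\tran\Delta v_j .
\]
We have $\sum_ju_j=0$ and $\sum_ju_ju_j\tran=2I$.
The velocity changes are bounded, and the turns are fixed.
So the total contribution is $2gT_0\tr\delta T_s+H\cdot\delta\theta$, with
$H$ bounded independently of $T$.
The constraint $\kappa=0$ forces $\tr\delta T_s=O(\varepsilon^2)$, which
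disappears in the limit \eqref{eq:risk}.
Hence $\risk_\kappa\le\sigma_g^2T+K^2|H|^2$.
\end{proof}

\end{document}
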